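\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{{\bar{\mathcal{A}}}}
\newcommand{\N}{{\bar{\mathcal{N}}}}
\newcommand{\Z}{{\bar{\mathcal{Z}}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Constrained $\ell_p$ Optimization without Horizon Qualifications:\\ Sharp Optimality Conditions, Algorithm and Convergence}
\author{Claude}
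\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies nonlinear programs in which an $\ell_p$ quasi-norm, $0<p<1$, is penalized or constrained. Existing Karush--Kuhn--Tucker (KKT) theorems for these problems assume a qualification that couples the constraints with the non-Lipschitz term. We show that for $p>1/2$ and constraints with Lipschitz gradients, the ordinary local error bound suffices. The only exception is a degeneracy of the $\ell_p$ ball constraint, which occurs for finitely many radii when the other constraints are semialgebraic. The threshold $1/2$ is sharp. For convex quadratic constraints we find the exact multiplier rule for every $p$; it changes only at $p=1/2,1/4,1/8,\dots$. For smooth convex constraints and $p>1/2$, cone continuity along feasible points turns out to be automatic. Finally, we give a reweighted $\ell_1$ algorithm with convex subproblems whose cluster points satisfy these conditions. For $p>1/2$ it handles nonconvex equality and inequality constraints under the error bound alone.
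\end{abstract}

\section{Introduction}

The function $\phi(x)=\|x\|_p^p=\sum_{i=1}^n|x_i|^p$, with $0<p<1$, is a standard tool for obtaining sparse solutions in signal processing, statistics and finance. It often has to be combined with nonlinear constraints, as in the following two models.

\emph{Example 1} (Portfolio selection with a risk budget). Given mean returns $\mu$ and a covariance matrix $R$, minimize $-\mu^Tx+\lambda\phi(x)$ subject to $x^TRx\le\sigma^2$, $\sum_ix_i=1$ and $x\ge0$.

\emph{Example 2} (Nonnegative sparse principal component). Minimize $-x^TRx$ subject to $\phi(x)\le\theta$, $x^Tx=1$ and $x\ge0$.

These are instances of the two problems studied by Wang, Gao, Wang and Liu \cite{WGWL}:
\begin{align}
&\min\ F(x):=f_0(x)+\lambda\phi(x)\quad\text{s.t. } x\in\Gamma, \tag{$\mathscr P_1$}\label{P1}\\
&\min\ f_0(x)\quad\text{s.t. } \phi(x)\le\theta,\ x\in\Gamma. \tag{$\mathscr P_2$}\label{P2}
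\end{align}
Here $\lambda,\theta>0$, the finitely many functions $f_j:\R^n\to\R$ are continuously differentiable, and
\[
\Gamma=\{x\mid f_j(x)\le0,\ j\in\I;\ f_j(x)=0,\ j\in\E\}.
\]
Since $\phi$ is not Lipschitz, a local minimizer can violate the KKT conditions even if the active gradients are linearly independent. An example in \cite{WGWL} has $p=1/2$ and a disc tangent to a coordinate axis. The usual remedy is to exclude such tangencies by assumption. We show that whether a tangency matters depends on $p$, and that for smooth constraints and $p>1/2$ it never does.

\subsection{Literature review}

In \cite{WGWL}, the KKT conditions for both problems are proved under an extended Mangasarian--Fromovitz constraint qualification (EMFCQ), imposed on the gradients restricted to the support of the solution $\bar x$. For \eqref{P1} with convex $\Gamma$, they are also proved under the horizon qualification
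\begin{equation}\label{BQ}
N_\Gamma(\bar x)\cap-\partial^\infty\phi(\bar x)=\{0\}.
\end{equation}
Following \cite{AMRS}, that paper introduces approximate KKT (AKKT) conditions and an extended cone-continuity property (ECCP), and it verifies the latter under qualifications of the same kind. For \eqref{P1} with convex $\Gamma$, it shows that the cluster points of a reweighted $\ell_1$ method are AKKT points.

Weaker assumptions are known for \eqref{P1}. Chen, Guo, Lu and Ye \cite{CGLY} obtain KKT conditions and an augmented Lagrangian method under versions of the relaxed constant positive linear dependence condition (RCPLD) that involve the non-Lipschitz term. Guo and Ye \cite{GY} use $\partial^\infty$-quasi-normality and $\partial^\infty$-RCPLD. For smooth constraints these are equivalent to ordinary quasi-normality, respectively RCPLD, together with \eqref{BQ} \cite[Proposition 3]{GY}. Kruger and Mehlitz \cite{KM} generalize this to a qualification under which approximately stationary points are stationary. One can also fix the zero coordinates and impose any classical qualification on the remaining problem; see \cite{BC} for related directional conditions. Example \ref{ex:saddle} gives constraints to which none of these qualifications applies, although our theorem does.

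The closest precedent for the exponent $1/2$ concerns smooth programs. Yang and Meng \cite{YM} and Meng and Yang \cite{MY10,MY15} derive multipliers from exactness of a penalty of order $p>1/2$, and use second-order information at $p=1/2$. We borrow their Taylor expansion argument and their use of the kernel of a subderivative. The recursion we use for quadratic constraints is a form of facial reduction \cite{BW}, and estimate \eqref{dyadic} is modeled on the error bounds of Wang and Pang \cite{WP}.

\subsection{Contributions}

Our main result removes the coupling qualification. If $p>1/2$, the constraint gradients are locally Lipschitz and $\Gamma$ has a local error bound, then every local minimizer of \eqref{P1} is a KKT point (Theorem \ref{thm:P1}). The same holds for \eqref{P2}, except at points of the $\ell_p$ sphere that are KKT points of $\min_\Gamma\phi$ (Theorem \ref{thm:P2}). For $\beta$-H\"older gradients the sharp threshold is $1/(1+\beta)$. For $1/3<p\le1/2$ we give a curvature condition. For convex quadratic constraints with an error bound we treat every $p$, and characterize when the KKT conditions are necessary for \eqref{P1} (Proposition \ref{prop:exact}).

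For convex constraints we prove that, above the threshold, the KKT conditions survive passage to the limit with no constraint qualification, even if the multipliers are unbounded (Theorem \ref{thm:seq}). This yields the ECCP and an exact subdifferential sum rule without \eqref{BQ}.

For nonconvex constraints this stability fails. We therefore design a reweighted method that keeps revisiting every smoothing scale. Its cluster points satisfy all the necessary conditions of Section 2, for both problems (Theorem \ref{thm:alg}). This holds for every $p$ if $\Gamma$ is convex, and for $p>1/2$ otherwise. We make no claim about rates or numerical performance.

\subsection{Notation and preliminary}

The norm $\|\cdot\|$ is Euclidean, so $\|x\|^p\le\|x\|_p^p$. The polar of a cone $K$ is $K^*$. Tangent cones $T$, regular and general normal cones $\widehat N,N$, and subdifferentials $\widehat\partial,\partial,\partial^\infty$ are those of \cite{RW}. A function is $C^{m,\beta}$, $0<\beta\le1$, if its $m$th derivative is locally $\beta$-H\"older. The letter $c$ denotes positive constants that may change from line to line. To treat both problems together we set $\theta=\infty$ in \eqref{P1}, and $\lambda=0$, $F=f_0$ in \eqref{P2}.

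Fix $\bar x\in\Gamma$. Let $\N$ and $\Z$ index its nonzero and zero coordinates, and let $\A=\{j\in\I\mid f_j(\bar x)=0\}$. Define
\begin{gather*}
b_i=p\sign(\bar x_i)|\bar x_i|^{p-1}\ (i\in\N),\qquad b_\Z=0,\qquad g=\nabla f_0(\bar x)+\lambda b,\qquad a_j=\nabla f_j(\bar x),\\
S=\{d\mid d_\Z=0\},\qquad \Lambda_\Gamma(\bar x)=\Big\{\sum_{j\in\E\cup\A}y_ja_j\ \Big|\ y_\A\ge0\Big\},\\
C=\{d\in S\mid \ip{a_j}{d}\le0,\ j\in\A;\ \ip{a_j}{d}=0,\ j\in\E\}.
\end{gather*}
Farkas' lemma gives $C^*=\Lambda_\Gamma(\bar x)+S^\perp$. Let $\Theta=\{x\mid\phi(x)\le\theta\}$. By \cite[Theorems 2.1 and 2.2]{WGWL},
\[
\partial\phi(\bar x)=\widehat\partial\phi(\bar x)=b+S^\perp,\qquad \partial^\infty\phi(\bar x)=S^\perp,\qquad N_\Theta(\bar x)=\R_+b+S^\perp\ \text{ if }\phi(\bar x)=\theta .
\]
The KKT conditions of \cite{WGWL} therefore read
\begin{equation}\label{KKT}
-g\in C^*\ \text{ for \eqref{P1}},\qquad -g-y_0b\in C^*\text{ for some }y_0\ge0\ \text{ for \eqref{P2} with }\phi(\bar x)=\theta.
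\end{equation}
For \eqref{P2} with $\phi(\bar x)<\theta$ they are the classical conditions $-g\in\Lambda_\Gamma(\bar x)$.

Let $v(x)=\sum_{j\in\I}\max\{f_j(x),0\}+\sum_{j\in\E}|f_j(x)|$. The \emph{error bound} holds at $\bar x$ if, for some $\kappa>0$,
\[
\dist(x,\Gamma)\le\kappa v(x)\quad\text{for all $x$ near $\bar x$}.
\]
This condition does not involve $\phi$. It follows from the ordinary MFCQ, quasi-normality or RCPLD (see \cite{GY} and its references). For a consistent linear system it holds globally, by Hoffman's lemma \cite{Hof}. It implies
\begin{equation}\label{regular}
N_\Gamma(\bar x)=\widehat N_\Gamma(\bar x)=\Lambda_\Gamma(\bar x),\qquad T_\Gamma(\bar x)=\Lambda_\Gamma(\bar x)^*;
\end{equation}
see \cite{IO} for $N_\Gamma\subset\Lambda_\Gamma$ and \cite[6.14, 6.30]{RW} for the rest.

\section{First-order necessary optimality conditions}

In this section we first identify the feasible directions along which the zero coordinates cost nothing to first order. The optimality conditions for both problems then follow by duality.

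\subsection{Basic properties}

\begin{definition}\label{def:T}
The cone $T_p=T_p(\bar x)$ consists of all $d$ for which there are $x^\nu\in\Gamma$ and $t_\nu\downarrow0$ with
\[
x^\nu=\bar x+t_\nu d+o(t_\nu),\qquad \|x^\nu_\Z\|_p^p=o(t_\nu).
\]
A feasible point $\bar x$ is \emph{$p$-stationary}
\begin{enumerate}
\item[(a)] for \eqref{P1}, if $\ip gd\ge0$ for all $d\in T_p$;
\item[(b)] for \eqref{P2} with $\phi(\bar x)=\theta$, if $\max\{\ip gd,\ip bd\}\ge0$ for all $d\in T_p$;
\item[(c)] for \eqref{P2} with $\phi(\bar x)<\theta$, if $\ip gd\ge0$ for all $d\in T_\Gamma(\bar x)$.
\end{enumerate}
\end{definition}

A diagonal argument shows that $T_p$ is closed, and clearly $T_{\Gamma\cap S}(\bar x)\subset T_p\subset C$. Along the sequences in the definition of $T_p$,
\begin{equation}\label{expand}
F(x^\nu)=F(\bar x)+t_\nu\ip gd+o(t_\nu),\qquad \phi(x^\nu)=\phi(\bar x)+t_\nu\ip bd+o(t_\nu).
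\end{equation}
Hence every local minimizer of either problem is $p$-stationary, case (c) being classical. It remains to compute $T_p$.

\begin{lemma}\label{lem:arc}
Let the error bound hold at $\bar x$. If $h(t)\in S$, $h(t)=td+o(t)$ and $v(\bar x+h(t))=o(t^{1/p})$ as $t\downarrow0$, then $d\in T_p$.
\end{lemma}
\begin{proof}
A point $x(t)\in\Gamma$ nearest to $\bar x+h(t)$ differs from it by $o(t^{1/p})$. Thus $x(t)=\bar x+td+o(t)$ and $x_\Z(t)=o(t^{1/p})$.
\end{proof}

Let $Y_0=\{y\in\R^{\E\cup\A}\mid y_\A\ge0,\ \sum_jy_ja_j\in S^\perp\}$. The EMFCQ forces $Y_0=\{0\}$, and so implies both the error bound and \eqref{BQ}.

\begin{theorem}\label{thm:T}
Let the error bound hold at $\bar x$.
\begin{enumerate}
\item[(a)] If \eqref{BQ} holds, then $T_p=C$.
\item[(b)] If the constraints are $C^{1,\beta}$ and $p>1/(1+\beta)$, then $T_p=C$.
\item[(c)] If the constraints are $C^2$ and $p=1/2$, or $C^{2,1}$ and $1/3<p\le1/2$, then
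\[
T_p=\Big\{d\in C\ \Big|\ \sum_jy_j\ip{\nabla^2f_j(\bar x)d}{d}\le0\ \text{ for all }y\in Y_0\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By \eqref{regular}, the sets $\Gamma$ and $S$ are Clarke regular at $\bar x$, and \eqref{BQ} is the qualification of the intersection rule \cite[Theorem 6.42]{RW}. That rule gives $T_{\Gamma\cap S}(\bar x)=T_\Gamma(\bar x)\cap S=C$.

(b) For $d\in C$ we have $v(\bar x+td)=O(t^{1+\beta})=o(t^{1/p})$. Apply Lemma \ref{lem:arc}.

(c) Put $q_j=\frac12\ip{\nabla^2f_j(\bar x)d}{d}$. If $d\in T_p$ and $y\in Y_0$, then
\[
0\ge\sum_jy_jf_j(x^\nu)=\Big\langle\sum_jy_ja_j,x^\nu-\bar x\Big\rangle+t_\nu^2\sum_jy_jq_j+o(t_\nu^2).
\]
The inner product is $O(\|x^\nu_\Z\|)=o(t_\nu^{1/p})=o(t_\nu^2)$, so $\sum_jy_jq_j\le0$.

Conversely, let $d\in C$ satisfy this inequality for all $y\in Y_0$. By Farkas' lemma there is $w\in S$ such that $\ip{a_j}{w}+q_j$ is nonpositive for $j\in\A$ and zero for $j\in\E$. Then $v(\bar x+td+t^2w)$ is $o(t^2)$ in the $C^2$ case and $O(t^3)$ in the $C^{2,1}$ case. Lemma \ref{lem:arc} applies in both.
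\end{proof}

We call the constraints \emph{convex} if $f_j$ is convex for $j\in\I$ and affine for $j\in\E$. We call them \emph{convex quadratic} if, in addition, each $f_j$, $j\in\I$, has a constant Hessian $Q_j$. In that case set $K_0=C$ and, for $m\ge0$,
\[
J_m=\{j\in\A\mid \ip{a_j}{d}=0\text{ for all }d\in K_m\},\qquad K_{m+1}=\{d\in K_m\mid Q_jd=0,\ j\in J_m\}.
\]
The cones $K_m$ are polyhedral and decreasing. The sets $J_m$ are increasing and can be computed by linear programming. The exponent $p$ determines how many steps of this recursion are taken.

\begin{theorem}\label{thm:quad}
Let the constraints be convex quadratic and let the error bound hold at $\bar x$. For every $p\in(0,1)$,
\[
T_p=K_r,\qquad\text{where } r=\lfloor\log_2(1/p)\rfloor .
\]
\end{theorem}
\begin{proof}
We first show that for each $m$ there is $c$ with
\begin{equation}\label{dyadic}
\dist(h,K_m)\le c\|h_\Z\|^{2^{-m}}\quad\text{whenever }\bar x+h\in\Gamma,\ \|h\|\le1 .
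\end{equation}
Feasibility gives $\ip{a_j}{h}\le-\frac12\ip{Q_jh}{h}\le0$ for $j\in\A$, and $\ip{a_j}{h}=0$ for $j\in\E$. So the case $m=0$ follows from Hoffman's lemma. For $j\in J_m$,
\[
\|Q_jh\|^2\le\|Q_j\|\ip{Q_jh}{h}\le-2\|Q_j\|\ip{a_j}{h}\le c\dist(h,K_m).
\]
Hoffman's lemma also gives $\dist(h,K_{m+1})\le c\big(\dist(h,K_m)+\sum_{j\in J_m}\|Q_jh\|\big)$, and \eqref{dyadic} follows by induction. Since $2^{-r}\ge p$, we obtain
\begin{equation}\label{dyadicp}
\dist(h,K_r)\le c\|h_\Z\|_p^p
\end{equation}
for the same $h$. Taking $h=x^\nu-\bar x$ and dividing by $t_\nu$ proves $T_p\subset K_r$.

For the converse, choose any $d^m$ in the relative interior of $K_m$, for $0\le m\le r$. Then $\ip{a_j}{d^m}<0$ for $j\in\A\setminus J_m$. With a constant $\gamma>0$ to be chosen, put
\[
s_r=t,\qquad s_{m-1}=\gamma s_m^2\quad(1\le m\le r),\qquad h(t)=\sum_{m=0}^rs_md^m\in C .
\]
The point $\bar x+h(t)$ satisfies the equalities. For small $t$ it also satisfies the inactive inequalities and those with $j\in\A\setminus J_r$.

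For $j\in J_r$, let $m$ be the least index with $j\in J_m$. Then $Q_jd^l=0$ for $l>m$, so
\[
f_j(\bar x+h(t))=\ip{a_j}{h(t)}+\tfrac12s_m^2\ip{Q_jd^m}{d^m}+o(s_m^2).
\]
If $m\ge1$, then $\ip{a_j}{h(t)}\le\gamma s_m^2\ip{a_j}{d^{m-1}}$, and $\ip{a_j}{d^{m-1}}<0$. For a sufficiently large fixed $\gamma$, all these constraints therefore hold for small $t$. If $m=0$, the violation is $O(s_0^2)=O(t^{2^{r+1}})=o(t^{1/p})$.

Lemma \ref{lem:arc} gives $d^r\in T_p$. Since $T_p$ is closed, $K_r\subset T_p$.
\end{proof}

\subsection{Optimality conditions for \eqref{P1}}

\begin{theorem}\label{thm:P1}
Let $\bar x$ be a local minimizer of \eqref{P1}, or more generally a $p$-stationary point, and let the error bound hold at $\bar x$.
\begin{enumerate}
\item[(a)] If the constraints are $C^{1,\beta}$ and $p>1/(1+\beta)$, then $\bar x$ is a KKT point. That is, there is $y$ with $y_\A\ge0$ and
\[
\nabla_if_0(\bar x)+\lambda p\sign(\bar x_i)|\bar x_i|^{p-1}+\sum_{j\in\E\cup\A}y_j\nabla_if_j(\bar x)=0,\qquad i\in\N .
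\]
For $C^{1,1}$ constraints this covers every $p>1/2$.
\item[(b)] In the setting of Theorem \ref{thm:T}(c), $\bar x$ is a KKT point provided that the quadratic form of $\sum_jy_j\nabla^2f_j(\bar x)$ is nonpositive on $C$ for every $y\in Y_0$.
\item[(c)] Let the constraints be convex quadratic, let $p\in(0,1)$ be arbitrary, and put $J_{-1}=\emptyset$. Then there are $y$ with $y_\A\ge0$ and vectors $\xi_j\in\R^n$ such that
\begin{equation}\label{extKKT}
\Big(g+\sum_{j\in\E\cup\A}y_ja_j+\sum_{j\in J_{r-1}}Q_j\xi_j\Big)_\N=0 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
We have $-g\in T_p^*$. In (a) and (b), $T_p=C$ by Theorem \ref{thm:T}. In (c), $T_p=K_r=\{d\in C\mid Q_jd=0,\ j\in J_{r-1}\}$, and Farkas' lemma shows that $-g\in K_r^*$ is equivalent to \eqref{extKKT}.
\end{proof}

The inclusion $-g\in T_p^*$ also recovers earlier results, for every $p$. With Theorem \ref{thm:T}(a), it gives the KKT conditions under the EMFCQ and under both qualifications of \cite{GY}. Since $T_{\Gamma\cap S}(\bar x)\subset T_p$, it gives them under Guignard's condition on the support, $T_{\Gamma\cap S}(\bar x)^*=C^*$, as well.

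The cone $K_r^*$ in part (c) cannot be replaced by a smaller one, for any instance of the constraints.

\begin{proposition}\label{prop:exact}
Let the hypotheses of Theorem \ref{thm:quad} hold. For every $q\in-K_r^*$ of sufficiently small norm, there is a convex quadratic $f_0$ such that $g=q$ and $\bar x$ is a strict local minimizer of \eqref{P1}. Consequently, the following are equivalent:
\begin{enumerate}
\item[(i)] $\bar x$ is a KKT point for every $f_0$ for which it is a local minimizer of \eqref{P1};
\item[(ii)] $p>1/2$ or $K_1=K_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $h=x-\bar x$ and take $f_0(x)=\ip{q-\lambda b}{h}+M\|h\|^2$. For $x\in\Gamma$ near $\bar x$, \eqref{dyadicp} gives $\ip qh\ge-c\|q\|\|h_\Z\|_p^p$. Expanding $|x_i|^p$ for $i\in\N$, we get
\[
F(x)-F(\bar x)\ge(\lambda-c\|q\|)\|h_\Z\|_p^p+(M-c)\|h\|^2 .
\]
A large $M$ proves the first claim. Together with Theorem \ref{thm:P1}(c), it shows that (i) is equivalent to $K_r^*=K_0^*$, that is, to $K_r=K_0$. This holds exactly when $r=0$ or $K_1=K_0$.
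\end{proof}

Every threshold $2^{-m}$ occurs. Take $\bar x=(0,1,\dots,1)$, $h=x-\bar x$ and the constraints $h_{j+1}^2\le h_j$ for $1\le j<n$. Their gradients are linearly independent, and the cones $K_m=\{d\in C\mid d_1=\dots=d_{m+1}=0\}$, $0\le m<n$, are distinct. The threshold in Theorem \ref{thm:P1}(a) is sharp for every $\beta$, as the next example shows.

\begin{example}\label{ex:sharp}
Let $\Gamma=\{x\in\R^2\mid f_1(x)=|x_1-1|^{1+\beta}-x_2\le0\}$ and $\bar x=(1,0)$. The constraint is convex and $C^{1,\beta}$, and its gradient never vanishes. Here $C=S=\R\times\{0\}$ and $b=(p,0)$. Both \eqref{BQ} and Guignard's condition on the support fail.

Suppose $p(1+\beta)\le1$. For $x\in\Gamma$ with $0<x_1<1$ we have $\phi(x)\ge x_1^p+(1-x_1)>1$. Hence $\bar x$ is a strict local minimizer of $\phi$ on $\Gamma$. It is thus a local minimizer of \eqref{P1} with $f_0=0$, but it is not a KKT point.
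\end{example}

\subsection{Optimality conditions for \eqref{P2}}

We call a feasible point $\bar x$ of \eqref{P2} \emph{degenerate} if $\phi(\bar x)=\theta$ and $-b\in C^*$. The EMFCQ of \cite{WGWL} for \eqref{P2} excludes such points. They are an obstruction even where $\phi$ is smooth: a small disc that touches $\Theta$ from outside produces an isolated feasible point, which is a local minimizer for every objective.

\begin{theorem}\label{thm:P2}
Let $\bar x$ be a local minimizer of \eqref{P2}, or more generally a $p$-stationary point, and let the error bound hold at $\bar x$.
\begin{enumerate}
\item[(a)] If $T_p=C$, then $\bar x$ is a KKT point or is degenerate. In particular, this is so if the constraints are $C^{1,\beta}$ and $p>1/(1+\beta)$.
\item[(b)] If the constraints are convex quadratic, $\phi(\bar x)=\theta$ and $-b\notin K_r^*$, then \eqref{extKKT} holds with $g+y_0b$ in place of $g$, for some $y_0\ge0$.
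\end{enumerate}
\end{theorem}
\begin{proof}
If $\phi(\bar x)<\theta$, then (a) follows from \eqref{regular}. So let $\phi(\bar x)=\theta$. In both parts $T_p$ is polyhedral, and we may assume that some $e\in T_p$ has $\ip be<0$.

Let $d\in T_p$ satisfy $\ip bd\le0$. For $\eta>0$ we have $\ip b{d+\eta e}<0$, and therefore $\ip g{d+\eta e}\ge0$. Letting $\eta\downarrow0$ gives $\ip gd\ge0$. By Farkas' lemma, $-g\in T_p^*+\R_+b$.
\end{proof}

The threshold is again sharp. In Example \ref{ex:sharp} with $p(1+\beta)\le1$, take $\theta=1$ and $f_0(x)=x_1$. Then $\bar x$ is an isolated feasible point that is neither degenerate nor a KKT point. On the other hand, degeneracy is rare.

\begin{proposition}
Fix $p$ and let the constraint functions be semialgebraic. Then \eqref{P2} has a degenerate point for only finitely many $\theta$.
\end{proposition}
\begin{proof}
The set $D=\{x\in\Gamma\mid0\in\partial\phi(x)+\Lambda_\Gamma(x)\}$ is definable in the real exponential field, which is o-minimal \cite{Wil}. By $C^1$ cell decomposition \cite[Chapter 7]{vdD}, $D$ is a finite union of connected $C^1$ manifolds, on each of which the coordinate signs and the active set are constant. If $d$ is tangent to one of them at $\bar x$, then $\pm d\in C$. Since $-b\in C^*$, we get $\ip bd=0$. So $\phi$ is constant on each manifold, and $\phi(D)$ is finite.
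\end{proof}

\section{First-order sequential optimality condition}

We now ask when a limit of approximate KKT points is a KKT point. Without \eqref{BQ} the multipliers may be unbounded, so the usual compactness argument is unavailable. We use instead the growth rate that $\phi$ imposes on them.

\begin{definition}
A feasible point $\bar x$ is a \emph{tempered AKKT point} if there are $x^\nu\to\bar x$, multipliers $y^\nu\in\R^{\E\cup\A}$ with $y^\nu_\A\ge0$, and numbers $y_0^\nu\ge0$ (zero for \eqref{P1}) such that $u^\nu=\sum_{j\in\E\cup\A}y_j^\nu\nabla f_j(x^\nu)$ satisfies
\begin{gather}
\nabla_if_0(x^\nu)+(\lambda+y_0^\nu)p\sign(x_i^\nu)|x_i^\nu|^{p-1}+u_i^\nu\to0,\qquad i\in\N,\label{AKKT}\\
\sum_{i\in\Z}|u_i^\nu||x_i^\nu|^{1-p}+\sum_{j\in\E\cup\A}|y_j^\nu||f_j(x^\nu)|^{1-p}=O(1+y_0^\nu).\label{temper}
\end{gather}
For \eqref{P2} we consider only points with $\phi(\bar x)=\theta$.
\end{definition}

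Condition \eqref{AKKT} is the AKKT condition of \cite{WGWL}. Condition \eqref{temper} is a quantitative form of complementarity, and it allows infeasible $x^\nu$. The key estimate combines a polyhedral decomposition of the multipliers with the argument behind Glaeser's inequality \cite{Gl} for nonnegative functions.

\begin{lemma}\label{lem:key}
Let $\omega_1,\dots,\omega_m:\R^n\to\R$ be convex $C^{1,\beta}$ functions vanishing at $\bar x$, and suppose $\sigma:=p(1+\beta)-1>0$. There are a constant $c$ and a neighborhood $U$ of $\bar x$ with the following property. If $x\in U$, $y\in\R^m_+$ and $B>0$ satisfy
\[
\Big\|\sum_ly_l\nabla\omega_l(x)\Big\|\le B,\qquad y_l|\omega_l(x)|^{1-p}\le B\quad(1\le l\le m),
\]
then $\Delta:=\sum_ly_l(\nabla\omega_l(x)-\nabla\omega_l(\bar x))$ satisfies $\|\Delta\|\le cB\|x-\bar x\|^\sigma$.
\end{lemma}
\begin{proof}
By scaling $y$ we may take $B=1$. Put $\delta=\|x-\bar x\|\le1$. The polyhedral cone
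\[
Y=\Big\{\eta\in\R^m_+\ \Big|\ \sum_l\eta_l\nabla\omega_l(\bar x)=0\Big\}
\]
has finitely many generators $\eta^e$. Let $R_e=\sum_l\eta^e_l\omega_l$. This convex function vanishes at $\bar x$ together with its gradient, so $R_e\ge0$. Let $L>0$ be a common H\"older constant of all $\nabla\omega_l$ and $\nabla R_e$ on the ball of radius $2$ about $\bar x$.

\emph{Step 1: decomposition of $y$.} Among the $\hat y\in Y$ with $\hat y\le y$, choose one with the largest coordinate sum. Write $\hat y=\sum_e\alpha_e\eta^e$ with $\alpha_e\ge0$, and put $y'=y-\hat y\ge0$. By maximality, no nonzero element of $Y$ is supported in the support of $y'$. Hence, if $y'\ne0$, the function $z\mapsto\|\sum_lz_l\nabla\omega_l(\bar x)\|$ has a positive minimum on the unit simplex with that support. There are finitely many supports, so
\begin{equation}\label{yprime}
\|y'\|_1\le c\Big\|\sum_ly'_l\nabla\omega_l(\bar x)\Big\|=c\Big\|\sum_ly_l\nabla\omega_l(\bar x)\Big\|\le c(1+\|\Delta\|).
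\end{equation}

\emph{Step 2: the contribution of one generator.} Suppose $\nabla R_e(x)\ne0$, and define $s>0$ by $\|\nabla R_e(x)\|=Ls^\beta$. Then $s\le\delta$, because $\nabla R_e(\bar x)=0$. Evaluating $R_e$ after a step of length $s$ from $x$ in the direction $-\nabla R_e(x)$ gives
\[
0\le R_e(x)-Ls^{1+\beta}+\frac{L}{1+\beta}s^{1+\beta}.
\]
Thus $s^{1+\beta}\le cR_e(x)$. Moreover $\alpha_e\eta_l^e\le y_l$, so
\[
\alpha_eR_e(x)^{1-p}\le\sum_{l:\ \eta^e_l>0}(\eta_l^e)^{-p}\,y_l|\omega_l(x)|^{1-p}\le c .
\]
Since $\beta=(1+\beta)(1-p)+\sigma$, it follows that
\begin{equation}\label{gen}
\alpha_e\|\nabla R_e(x)\|=L\alpha_es^{(1+\beta)(1-p)}s^\sigma\le c\delta^\sigma .
\end{equation}
This bound is trivial if $\nabla R_e(x)=0$.

\emph{Step 3: absorption.} We have $\Delta=\sum_ly'_l(\nabla\omega_l(x)-\nabla\omega_l(\bar x))+\sum_e\alpha_e\nabla R_e(x)$. By \eqref{yprime} and \eqref{gen},
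\[
\|\Delta\|\le c(1+\|\Delta\|)\delta^\beta+c\delta^\sigma .
\]
Choose $U$ so that $c\delta^\beta\le1/2$. The claim follows because $\sigma\le\beta$.
\end{proof}

\begin{theorem}\label{thm:seq}
Let the constraints be convex and $C^{1,\beta}$, and let $p>1/(1+\beta)$. Every tempered AKKT point of \eqref{P1} is a KKT point. Every tempered AKKT point of \eqref{P2} is a KKT point or is degenerate.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:key} to the functions $f_j$ $(j\in\A)$, $\pm f_j$ $(j\in\E)$ and $\pm x_i$ $(i\in\Z)$. As their weights take, respectively, $y_j^\nu$, the positive and negative parts of $y_j^\nu$, and the positive and negative parts of $-u_i^\nu$.

Let $\Pi$ be the orthogonal projection onto $S$. The weighted sum of the gradients at $x^\nu$ is $\Pi u^\nu$, and by \eqref{AKKT},
\[
\Pi u^\nu=-\Pi(g+y_0^\nu b)+o(1+y_0^\nu).
\]
Together with \eqref{temper}, this shows that the lemma applies with $B=c(1+y_0^\nu)$. The weighted sum of the gradients at $\bar x$ lies in $C^*=\Lambda_\Gamma(\bar x)+S^\perp$. Therefore
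\[
\dist(-g-y_0^\nu b,\,C^*)=o(1+y_0^\nu).
\]
The cone $C^*$ is closed. If $\{y_0^\nu\}$ has a bounded subsequence, we obtain \eqref{KKT} in the limit. Otherwise, division by $y_0^\nu$ gives $-b\in C^*$.
\end{proof}

The next result removes the horizon qualifications from the convex cases of \cite[Propositions 3.4 and 3.5]{WGWL}. The ECCP is understood along feasible points, with $\Lambda_\Gamma(x)$ formed from the constraints active at $x$.

\begin{proposition}
Let the hypotheses of Theorem \ref{thm:seq} hold.
\begin{enumerate}
\item[(a)] The mapping $\lambda\partial\phi+\Lambda_\Gamma$, $\lambda>0$, is outer semicontinuous relative to $\Gamma$.
\item[(b)] The mapping $N_\Theta+\Lambda_\Gamma$ is outer semicontinuous relative to $\Theta\cap\Gamma$ at every nondegenerate $\bar x$ with $\phi(\bar x)=\theta$.
\item[(c)] If the error bound holds at $\bar x$, $\lambda>0$, and $\iota_\Gamma$ is the indicator function of $\Gamma$, then
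\[
\partial(\lambda\phi+\iota_\Gamma)(\bar x)=\widehat\partial(\lambda\phi+\iota_\Gamma)(\bar x)=\lambda\partial\phi(\bar x)+N_\Gamma(\bar x).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(a), (b) Let $x^\nu\to\bar x$ be feasible, and let $w^\nu\to w$ lie in the values of the mapping at $x^\nu$. For large $\nu$, the inequalities active at $x^\nu$ belong to $\A$. So there are multipliers with $y_j^\nu f_j(x^\nu)=0$ and
\[
w_i^\nu=(\lambda+y_0^\nu)p\sign(x_i^\nu)|x_i^\nu|^{p-1}+u_i^\nu\qquad\text{whenever }x_i^\nu\ne0 .
\]
Hence \eqref{AKKT} and \eqref{temper} hold for $f_0(x)=-\ip wx$. By Theorem \ref{thm:seq}, $w$ lies in the value of the mapping at $\bar x$.

(c) The inclusion $\lambda\widehat\partial\phi+\widehat N_\Gamma\subset\widehat\partial(\lambda\phi+\iota_\Gamma)$ always holds. Conversely, if $w\in\widehat\partial(\lambda\phi+\iota_\Gamma)(\bar x)$, then \eqref{expand} and Theorem \ref{thm:T}(b) give $w-\lambda b\in T_p^*=C^*$. With \eqref{regular}, this proves the second equality. That equality also holds at nearby points of $\Gamma$, because the error bound does. Part (a) then gives the first equality.
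\end{proof}

Neither \eqref{temper} nor the bound on $p$ can be dropped from Theorem \ref{thm:seq}. In Example \ref{ex:sharp}, take $f_0=0$, $\lambda=1$, the points $(1-t,0)$ and the multipliers $y_1=p\,t^{-\beta}/(1+\beta)$, with $t\downarrow0$. Then \eqref{AKKT} holds for every $p$, and \eqref{temper} holds exactly when $p(1+\beta)\le1$. Yet $\bar x$ is never a KKT point. Convexity cannot be dropped either.

\begin{example}\label{ex:saddle}
Let $\Gamma=\{x\in\R^3\mid(x_1-1)(x_2-1)-x_3=0\}$, $\bar x=(1,1,0)$, $\lambda=1$ and $f_0(x)=-px_2$. The feasible points $x^\nu=(1,1+1/\nu,0)$ with multipliers $-p\nu$ satisfy \eqref{AKKT} and \eqref{temper} for every $p$. However, $g=(p,0,0)$ and $C^*=S^\perp$, so $\bar x$ is not a KKT point. Thus \eqref{BQ} and the ECCP fail here, as does any qualification that turns approximate stationarity into stationarity.

The Cartesian product of this set with that of Example \ref{ex:sharp}, for $\beta=1$, violates Guignard's condition on the support as well. Its constraint gradients are linearly independent, so Theorem \ref{thm:P1}(a) still applies for all $p>1/2$.
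\end{example}

\section{Convergence analysis}

Example \ref{ex:saddle} shows that driving the KKT residual to zero is not enough under nonconvex constraints. A similar phenomenon is known in low-rank optimization \cite{LKB}. We modify the reweighted $\ell_1$ method of \cite{WGWL} in two ways. The smoothing parameter returns to every scale instead of tending to zero, and steps are tested against the unsmoothed objective. We majorize the constraints by quadratics as in \cite{AST}, and the $\ell_p$ ball constraint by a weighted $\ell_1$ constraint as in \cite{YWW}.

\begin{assumption}\label{ass}
A feasible point $x^0$ and a closed convex set $X\supset\Gamma$ are given, and
\[
\mathcal L=\{x\in X\mid F(x)\le F(x^0),\ \phi(x)\le\theta\}
\]
is bounded. The gradient $\nabla f_0$ is $L_0$-Lipschitz on $X$, and $M>L_0$. Moreover, one of the following holds.
\begin{enumerate}
\item[(A)] $X=\Gamma$, $p\in(0,1)$ is arbitrary, and the penalty parameter is $\rho=0$.
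\item[(B)] $p>1/2$, and initially $\rho>0$. The constraints are $C^{1,1}$, and their gradients have Lipschitz constants on $X$ whose sum is at most $L$. The error bound holds at every point of $\Gamma\cap\mathcal L$.
\end{enumerate}
\end{assumption}

For $a>0$ and $s\ge0$, let $\tau(s;a)=a^p+pa^{p-1}(s-a)$. By concavity, $\tau(s;a)\ge s^p$. Let $v_x(z)$ be the violation $v(z)$ with each constraint replaced by its linearization at $x$. Define
\begin{align*}
\Phi(z;x,\epsilon)&=\sum_{i=1}^n\tau(|z_i|;|x_i|+\epsilon),\\
W(z;x,\epsilon)&=\tau\big(V(z;x);v(x)+\epsilon\big),\qquad V(z;x)=v_x(z)+\tfrac L2\|z-x\|^2,\\
G(z;x,\epsilon)&=f_0(x)+\ip{\nabla f_0(x)}{z-x}+\tfrac M2\|z-x\|^2+\lambda\Phi(z;x,\epsilon)+\rho W(z;x,\epsilon),\\
H(z;x,\epsilon)&=\Phi(z;x,\epsilon)+\rho W(z;x,\epsilon).
\end{align*}
In case (A) the term $W$ is absent. Up to a constant, $\Phi$ is the weighted $\ell_1$ norm with the usual weights $p(|x_i|+\epsilon)^{p-1}$. As functions of $z$, $G$ is strongly convex and $H$ is convex.

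Put $P=F+\rho v^p$ and $\psi=\phi+\rho v^p$. For $x,z\in X$, Taylor's formula and the concavity and subadditivity of $s^p$ give
\begin{gather}
v(z)\le V(z;x)\le v(z)+L\|z-x\|^2\quad\text{in case (B)},\label{Vb}\\
G(z;x,\epsilon)\ge P(z)+\tfrac{M-L_0}2\|z-x\|^2,\qquad H(z;x,\epsilon)\ge\psi(z),\label{major}\\
\Phi(z;x,\epsilon)\le\phi(x)+n\epsilon^p+n\epsilon^{p-1}\|z-x\|.\label{Phib}
\end{gather}

A positive sequence $\{\epsilon_k\}$ is \emph{recurrent} if, for each integer $m\ge0$, there is $N_m$ such that any $N_m$ consecutive terms include the value $2^{-m}$. For example, $1/\epsilon_k$ may be the largest power of two dividing $k+1$. Interleaving this sequence with any other positive schedule keeps it recurrent.

\begin{algo}[Reweighted $\ell_1$ method with recurrent smoothing]\label{alg}
Choose a recurrent sequence $\{\epsilon_k\}$. For $k=0,1,\dots$:
\begin{enumerate}
\item (Subproblem) Minimize $G(z;x^k,\epsilon_k)$ subject to $z\in X$ and $H(z;x^k,\epsilon_k)\le\theta$.
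\item (Acceptance) If the subproblem is feasible and its optimal value is at most $P(x^k)$, let $x^{k+1}$ be its solution. Otherwise let $x^{k+1}=x^k$.
\item (Penalty update) Double $\rho$ and reset $x^{k+1}=x^0$ if $v(x^k)>1$, or if
\[
4\epsilon_k\le v(x^k)\le16\epsilon_k\quad\text{and}\quad P(x^{k+1})>P(x^k)-v(x^k)^p .
\]
\end{enumerate}
\end{algo}

We first show that the penalty parameter settles and that the steps tend to zero.

\begin{proposition}\label{prop:alg}
Under Assumption \ref{ass}, the iterates lie in $\mathcal L$ and Step 3 is triggered only finitely often. After that, $P(x^k)$ is nonincreasing and $\|x^{k+1}-x^k\|\to0$.
\end{proposition}
\begin{proof}
By \eqref{major} and induction, $P(x^k)\le F(x^0)$ and $\psi(x^k)\le\theta$ for the current $\rho$. Hence $x^k$ lies in the compact set $\mathcal L$, and
\begin{equation}\label{small}
\rho\,v(x^k)^p\le F(x^0)-\min_{\mathcal L}F .
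\end{equation}
In case (A), $v(x^k)=0$ and Step 3 is never triggered.

In case (B), compactness yields one $\kappa$ with $\dist(x,\Gamma)\le\kappa v(x)$ on all of $\mathcal L$. Indeed, finitely many local error bounds cover a neighborhood of $\Gamma\cap\mathcal L$, and $v$ is bounded away from zero on the rest of $\mathcal L$.

Put $s=v(x^k)$. By \eqref{small}, once $\rho$ is large enough we have $s\le1$ and $L\kappa^2s\le1/4$. Suppose that $s/16\le\epsilon_k\le s/4$, and let $z\in\Gamma$ be nearest to $x^k$. Then $\|z-x^k\|\le\kappa s$, so $V(z;x^k)\le s/4$ by \eqref{Vb}. Using $(5/4)^p\le1+p/4$, we get
\[
W(z;x^k,\epsilon_k)\le(1-p)(5s/4)^p+ps^p/4\le(1-p/2)s^p .
\]
By \eqref{Phib}, $\Phi(z;x^k,\epsilon_k)\le\phi(x^k)+n(1+16\kappa)s^p$. Since $\nabla f_0$ is bounded on $\mathcal L$, there is $c$, independent of $k$ and $\rho$, such that
\[
G(z;x^k,\epsilon_k)\le P(x^k)+(c-p\rho/2)s^p,\qquad H(z;x^k,\epsilon_k)\le\psi(x^k)+(c-p\rho/2)s^p .
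\]
If also $\rho\ge2(c+1)/p$, then $z$ is feasible for the subproblem, the step is accepted, and $P(x^{k+1})\le P(x^k)-s^p$. So Step 3 is never triggered once $\rho$ is large.

After the last update, \eqref{major} gives $P(x^k)-P(x^{k+1})\ge\frac{M-L_0}2\|x^{k+1}-x^k\|^2$. As $P$ is bounded below on $\mathcal L$, the remaining claims follow.
\end{proof}

\begin{theorem}\label{thm:alg}
Let Assumption \ref{ass} hold, and apply Algorithm \ref{alg} to \eqref{P1} or \eqref{P2}. Every cluster point $\bar x$ of $\{x^k\}$ is feasible and $p$-stationary. In case (B), every cluster point is therefore a KKT point or, for \eqref{P2} only, a degenerate point.
\end{theorem}
\begin{proof}
Let $\rho$ have its final value. By Proposition \ref{prop:alg}, $\bar x\in\mathcal L$ and $P(x^k)\downarrow P(\bar x)$. Call $\epsilon$ \emph{dyadic} if $\epsilon=2^{-m}$ for an integer $m\ge0$. Since the steps tend to zero, we may shift the indices of a subsequence converging to $\bar x$ by at most $N_m$ without changing its limit. Hence
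\begin{equation}\label{shift}
\text{for each dyadic $\epsilon$, there is a subsequence with $x^k\to\bar x$ and $\epsilon_k=\epsilon$.}
\end{equation}

\emph{Step 1: feasibility.} The penalty update eventually stops, so $v(\bar x)\le1$. If $v(\bar x)>0$, choose a dyadic $\epsilon$ with $4\epsilon<v(\bar x)<16\epsilon$. Along the subsequence \eqref{shift} we then eventually have
\[
P(x^k)-P(x^{k+1})\ge v(x^k)^p\to v(\bar x)^p>0 .
\]
This contradicts the convergence of $P(x^k)$. So $\bar x$ is feasible and $P(\bar x)=F(\bar x)$.

\emph{Step 2: no descent at any scale.} We claim that no $z\in X$ and dyadic $\epsilon$ satisfy
\begin{equation}\label{nodesc}
G(z;\bar x,\epsilon)<F(\bar x)\quad\text{and}\quad H(z;\bar x,\epsilon)<\theta .
\end{equation}
For fixed $z$ and $\epsilon$, both $G$ and $H$ are continuous in $x$. If \eqref{nodesc} held, then for large $k$ in the subsequence \eqref{shift}, the point $z$ would be feasible for the subproblem, with $G(z;x^k,\epsilon)<P(\bar x)\le P(x^k)$. The step would be accepted, and \eqref{major} would give $P(x^{k+1})<P(\bar x)$. This is impossible.

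\emph{Step 3: choice of the scale.} Let $d\in T_p$, with points $z^\nu\in\Gamma$ and $t_\nu\downarrow0$ as in Definition \ref{def:T}. Put
\[
\delta_\nu=\|z^\nu_\Z\|+\rho t_\nu^2+t_\nu^{2/p},
\]
and for large $\nu$ choose a dyadic $\eta_\nu\in[\delta_\nu,2\delta_\nu)$. Since $\rho>0$ only when $p>1/2$, we have $\eta_\nu^p=o(t_\nu)$. We compare the majorants with the original functions.

For $i\in\Z$ we have $|z_i^\nu|\le\eta_\nu$, so $|z_i^\nu|^p\le\tau(|z_i^\nu|;\eta_\nu)\le\eta_\nu^p$. For $i\in\N$, Taylor's formula gives $\tau(|z_i^\nu|;|\bar x_i|+\eta_\nu)=|z_i^\nu|^p+O(t_\nu^2)$. Thus $\Phi(z^\nu;\bar x,\eta_\nu)=\phi(z^\nu)+o(t_\nu)$. In case (B), \eqref{Vb} gives $V(z^\nu;\bar x)=O(t_\nu^2)=O(\eta_\nu)$, so $W(z^\nu;\bar x,\eta_\nu)=O(\eta_\nu^p)=o(t_\nu)$. By \eqref{expand},
\begin{align*}
G(z^\nu;\bar x,\eta_\nu)&=F(\bar x)+t_\nu\ip gd+o(t_\nu),\\
H(z^\nu;\bar x,\eta_\nu)&=\phi(\bar x)+t_\nu\ip bd+o(t_\nu).
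\end{align*}
A direction violating Definition \ref{def:T}(a) or (b) would therefore produce a solution of \eqref{nodesc}.

In case (c) of that definition, $\lambda=0$ and $\phi(\bar x)<\theta$. Let $d\in T_\Gamma(\bar x)$, with $z^\nu=\bar x+t_\nu d+o(t_\nu)\in\Gamma$. Choose $\eta_\nu$ as before, but with $\delta_\nu=t_\nu$ in case (A) and $\delta_\nu=t_\nu^2$ in case (B). Then $\rho W(z^\nu;\bar x,\eta_\nu)=o(t_\nu)$, so the expansion of $G$ remains valid. Also $\eta_\nu^{p-1}t_\nu\to0$, so \eqref{Phib} gives $H(z^\nu;\bar x,\eta_\nu)<\theta$ for large $\nu$. Step 2 now forces $\ip gd\ge0$.

Hence $\bar x$ is $p$-stationary. The last assertion follows from Theorems \ref{thm:P1}(a) and \ref{thm:P2}(a).
\end{proof}

\end{document}
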